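\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}
\newtheorem{exmp}{Example}[section]

\title{Forecast Dominance for Persistent Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One forecast dominates another if it performs at least as well under every consistent scoring function. The standard sufficient conditions rest on calibration, normality or symmetric errors. We show that persistence can take their place. Suppose that the predictand and its forecasts share a linear component with independent, identically distributed, centered and non-lattice shocks, that their deviations from it have short memory, and that exponential moments exist. As persistence grows, every consistent score of subexponential growth then behaves like a quadratic one. If the component is a random walk, a strictly smaller mean squared error matrix implies exact dominance in expected discounted score, for all discount factors above a bound that does not depend on the score. These results cover mean vectors of any dimension and, with the corresponding standard losses, scalar quantiles and expectiles. When a sufficiently persistent component is independent of the deviations, we also obtain exact dominance in stationary models. Up to ties, mean squared error decides if the shocks have smooth heavy tails and the forecast deviations are light-tailed. If the shocks have smooth exponential tails and the forecast deviations are scalar and bounded, an explicit interval of exponential Bregman scores decides.
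\end{abstract}

\section{Introduction}

Forecasts of economic variables are most often compared by their mean squared error (MSE). Yet squared error is only one of infinitely many scoring functions that reward a correct forecast of the mean \citep{Savage1971,Gneiting2011}, and the others reflect the interests of other forecast users. \cite{Ehm2016} therefore say that a forecast dominates a competitor if it is preferred under all of these consistent scoring functions. \cite{Patton2020} shows that agreement can fail once information sets are not nested, models are misspecified, or parameters are estimated. Since almost every application has one of these features, it is important to know when a lower MSE can be trusted to benefit all users.

Existing answers restrict the way in which forecasts may err. \cite{Holzmann2014} consider correctly specified forecasts with nested information. \cite{KZ2021} characterize dominance for a scalar mean and derive conditions in three scenarios: auto-calibrated forecasts, jointly normal forecasts and outcomes, and forecasts that add symmetric noise to a common conditional mean. They suggest that dominance may be less demanding than had been thought, and ask for similar conditions for other functionals. Vector forecasts pose a further difficulty. Even under calibration one has to check a multivariate convex order, which is not determined by one-dimensional projections \citep[see][]{Gueant2026}.

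The data examples of \citeauthor{KZ2021} concern log volatility and inflation. Both series are persistent, but this plays no role in their theory. The present paper shows that persistence is itself a source of dominance. If the outcome and the forecasts move with a common level, then the expected score of a forecast involves an average of translates of the scoring function. We give conditions under which this average is close to a quadratic score, whichever consistent score one starts from. The comparison then reduces to MSE, without any need for calibration, nested information, normality or symmetry. The effect is not a Taylor approximation: forecast errors do not become small, and the score may be discontinuous in the forecast.

The closest results that we know of concern choice under background risk. \cite{PST2020} show that a strict ranking of two gambles by mean, or by variance when the means agree, becomes stochastic dominance after adding a suitably constructed independent noise. \cite{Tarsney2018} and \cite{MPST2024a} obtain such conclusions for background risks with wide and heavy tails. Conditions on moment generating functions govern the corresponding questions for repeated gambles and for bounded noise \citep{AubrunNechita2009,MPST2024b}. Through Theorem 3.1 of \cite{KZ2021}, the second-order results in this literature apply to scalar auto-calibrated forecasts with an independent common component, and Section \ref{sec:tails} builds on their idea. In our setting the background risk is generated by the time series itself, and the forecasts may be uncalibrated and vector-valued. In Sections \ref{sec:quad} and \ref{sec:int}, they may also depend on the shocks that drive the level. On the technical side, Theorem \ref{thm:quad} is related to ratio limit theorems for random walks \citep{Stone1966}, and its proof uses an entropy argument of \cite{Csiszar1984}.

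Section \ref{sec:setup} introduces the setting. Section \ref{sec:quad} shows that, under light tails and short memory of the deviations, consistent scores of subexponential growth become quadratic as persistence grows. Section \ref{sec:int} deduces our main result: under the same assumptions, with a driftless random walk as the level, a strictly smaller MSE matrix implies exact dominance for all sufficiently patient users. Section \ref{sec:tails} assumes that the level is independent of the deviations, and studies exact dominance without discounting for shocks with heavy or exponential tails. Section \ref{sec:disc} concludes. Proofs are given in the appendix.

\section{Scoring Functions and Persistence}\label{sec:setup}

Let $\phi:\R^d\to\R$ be convex, with a Borel measurable subgradient $\phi'$. The scoring function
\begin{equation}\label{eq:bregman}
S_\phi(x,y)=\phi(y)-\phi(x)-\phi'(x)\cdot(y-x)
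\end{equation}
is consistent for the mean, where $x$ is the forecast and $y$ is the outcome. For $d=1$ and $\tau\in(0,1)$, the functions
\begin{align}
S_\phi(x,y)&=|\ind_{(y<x)}-\tau|\,\{\phi(y)-\phi(x)-\phi'(x)(y-x)\},\label{eq:expectile}\\
S_\phi(x,y)&=(\ind_{(y<x)}-\tau)\,\{\phi'(x)-\phi'(y)\}\label{eq:quantile}
\end{align}
are consistent for the $\tau$-expectile and the $\tau$-quantile, respectively. Under regularity conditions there are no others \citep{Gneiting2011}. We fix one of the three families, and our results apply to each of them. The scores are non-negative, are linear in $(\phi,\phi')$, and vanish if $\phi$ is affine. Forecasts and outcomes are assumed to be integrable.

\begin{defn}[Forecast dominance]\label{def:dom}
Forecast $A$ \emph{dominates} forecast $B$ if $\E S_\phi(X_A,Y)\le \E S_\phi(X_B,Y)$ for every convex $\phi$ with $\E|\phi(Y)|<\infty$.
\end{defn}

For $d=1$, the \emph{elementary score} $S_\theta$ corresponds to $\phi(x)=(x-\theta)_+$ and $\phi'(x)=\ind_{(x>\theta)}$. By \citet[Theorem 1]{Ehm2016}, $S_\phi=\int S_\theta\diff\phi'(\theta)$ if $\phi'$ is the left derivative. The function $\theta\mapsto\E S_\theta(X,Y)$ is called the Murphy curve of $X$.

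For a positive semi-definite matrix $H$, we write $S^H$ for the \emph{quadratic score} generated by $\phi(x)=x^\top Hx$. It depends on $x-y$ only. For $d=1$ we put $L_j=\E S^1(X_j,Y)$, $j\in\{A,B\}$. In the three families, $L_j$ is the MSE, the expected asymmetric squared error, and twice the expected pinball loss.

\begin{defn}[Margin]
Forecast $A$ has \emph{margin} $\Delta>0$ over $B$ if
\[
\E S^H(X_B,Y)-\E S^H(X_A,Y)\ge\Delta\tr H
\]
for every positive semi-definite $H$.
\end{defn}

For $d=1$ this means $L_B-L_A\ge\Delta$. For mean vectors it means that all eigenvalues of $\Sigma_B-\Sigma_A$ are at least $\Delta$, where $\Sigma_j=\E(X_j-Y)(X_j-Y)^\top$ is the MSE matrix \citep[see][]{ClementsHendry1993}.

We next describe the data. Let $(\omega_s)_{s\in\mathbb Z}$ be independent and identically distributed (i.i.d.) random vectors that collect all shocks, including the forecasters' private signals. Let $\eta_s=\eta(\omega_s)\in\R^d$ be the shock to the level. At the target date $t$, we write
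\begin{equation}\label{eq:model}
Y=W+V,\qquad X_j=W+U_j,\qquad W=\sum_{k\ge1}c_k\,\eta_{t+1-k},
\end{equation}
with real weights $|c_k|\le1$. We measure persistence by $\sigma^2=\sum_kc_k^2$. A random walk started at date $0$ has $\sigma^2=t$. A stationary autoregression with coefficient $a$ has $\sigma^2=1/(1-a^2)$.

Throughout, $|x|$ denotes the $\ell^1$ norm. In Sections \ref{sec:quad} and \ref{sec:int} we take $1\le\sigma<\infty$ and use the following assumptions, with fixed constants $K>1$ and $\rho\in(0,1)$.

\begin{ass}[Level shocks]\label{ass:1}
We have $\E\eta_0=0$ and $\E e^{|\eta_0|/K}\le K$. Moreover, $\eta_0$ is non-lattice, that is, $|\E e^{\mathrm{i}s\cdot\eta_0}|<1$ for all $s\ne0$.
\end{ass}

\begin{ass}[Short memory]\label{ass:2}
For each forecast, $(U_j,V)=\sum_{k\ge1}\zeta_k+R$. Here $\zeta_k$ is a function of the $k$ most recent shocks $\omega_t,\dots,\omega_{t+1-k}$, and
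\[
\E \exp\Big(\frac{|\zeta_k|}{K\rho^k}\Big)\le K,\qquad
\E \exp(\lambda\sigma^2|R|)\le K\exp(K\lambda^2\sigma^2)\quad\text{for }0\le\lambda\le 1/K.
\]
\end{ass}

The non-lattice condition holds whenever $\eta_0$ has a density. Assumption \ref{ass:2} says that the forecasts track the level, and that remote shocks have a geometrically small effect on what remains. The term $R$ is of order $1/\sigma$. It allows a forecaster to treat a root close to one as a unit root. Neither assumption requires a forecast to be unbiased or to use its information well.

\begin{exmp}\label{ex:arima}
Let $Y_t-Y_{t-1}=\sum_{k\ge0}\Psi_k\omega_{t-k}$ with geometrically decaying matrices $\Psi_k$, as in a vector ARIMA model. Suppose that $\omega_0$ is centered, has a density and a finite exponential moment, and that $\Psi=\sum_k\Psi_k$ has full row rank. Put $\eta_t=\Psi\omega_t$ and $V_t=-\sum_{k\ge0}\sum_{i>k}\Psi_i\omega_{t-k}$. If $Y_0=V_0$, then $Y_t=\eta_1+\dots+\eta_t+V_t$ \citep{BN1981}. Consider an $h$-step forecast
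\[
X_t=Y_{t-h}+G(\omega_{t-h},\omega_{t-h-1},\dots),
\]
where $G$ is Lipschitz for a geometrically weighted $\ell^1$ distance. Assumption \ref{ass:2} holds with $R=0$: set all but the $k$ most recent shocks to zero, and take successive differences in $k$. This covers misspecified invertible ARIMA forecasts and exponential smoothing. It also covers any Lipschitz rule for predicting the change from a rolling window of past changes.
\end{exmp}

\section{Consistent Scores under Persistence}\label{sec:quad}

Let $\|\phi\|_c=\sup_x|\phi(x)|e^{-c|x|}$. We say that $\phi$ has \emph{subexponential growth} if $\|\phi\|_c<\infty$ for all $c>0$.

\begin{thm}\label{thm:quad}
Let Assumption \ref{ass:1} hold. For every $\varepsilon>0$ there are $c>0$ and $\sigma_0$ with the following property. For all weights with $\sigma\ge\sigma_0$ and every convex $\phi$ with $\|\phi\|_c<\infty$, there is a positive semi-definite matrix $H$ such that
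\begin{equation}\label{eq:main}
\big|\E S_\phi(X,Y)-\E S^H(X,Y)\big|\le\varepsilon\tr H+e^{-c\sigma^2}\|\phi\|_c
\end{equation}
for all pairs $(X,Y)$ that satisfy Assumption \ref{ass:2}. Moreover, $\tr H\ge a_\phi e^{-C\sigma}$, where $C$ and $a_\phi$ do not depend on $\varepsilon$ or on the weights, and $a_\phi>0$ unless $\phi$ is affine.
\end{thm}

The matrix $H$ is the same for all forecasts. For a fixed non-affine $\phi$, the last term in \eqref{eq:main} is negligible relative to $\tr H$. This leads to the following conclusions.

\begin{cor}\label{cor:quad}
Consider a sequence of models with $\sigma\to\infty$ that satisfy Assumptions \ref{ass:1} and \ref{ass:2} with the same $K$, $\rho$ and law of $\eta_0$. Let $\phi$ be convex, not affine, and of subexponential growth.
\begin{itemize}
\item[(a)] If $A$ has a fixed margin over $B$, then $\E S_\phi(X_A,Y)<\E S_\phi(X_B,Y)$ for all large $\sigma$.
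\item[(b)] If $d=1$ and $L_B$ stays bounded away from zero, then
\[
\frac{\E S_\phi(X_A,Y)}{\E S_\phi(X_B,Y)}-\frac{L_A}{L_B}\longrightarrow0.
\]
\item[(c)] If $d=1$ and $A$ has a fixed margin over $B$, then there is $c>0$ such that, for all large $\sigma$, the Murphy curve of $A$ lies strictly below that of $B$ for $|\theta|\le c\sigma^2$, and nowhere exceeds it by more than $e^{-c\sigma^2}$.
\end{itemize}
\end{cor}

By part (b), these scores agree in the limit on the percentage gain from using the better forecast, as well as on the ranking. The standard deviation of $Y$ is of order $\sigma$. Hence the range in part (c) covers a growing number of standard deviations.

\begin{exmp}\label{ex:rm}
\citet[Section 6.2]{KZ2021} compare the latest observation (RW) with the mean of the latest four observations (RM) as forecasts of inflation. Suppose that $Y_t=W_t+\nu_t$ and $W_t=aW_{t-1}+\eta_t$, where $(\eta_t)$ satisfies Assumption \ref{ass:1}, and $(\nu_t)$ is an independent, centered i.i.d.\ sequence with a finite exponential moment. Since
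\[
W_{t-i}=W_t-\sum_{l=0}^{i-1}\eta_{t-l}+(1-a)\sum_{l=1}^{i}W_{t-l},
\]
both forecasts satisfy Assumption \ref{ass:2} uniformly in $a\in[0,1)$. The last sum enters $R$ and is controlled by \eqref{eq:subg} below. As $a\to1$, the two MSEs tend to $s_\eta^2+2s_\nu^2$ and $\frac{15}{8}s_\eta^2+\frac54s_\nu^2$, where $s_\eta^2$ and $s_\nu^2$ are the shock variances. Thus every score for the mean covered by Corollary \ref{cor:quad} eventually prefers RM if $7s_\eta^2<6s_\nu^2$, and RW if $7s_\eta^2>6s_\nu^2$. The shocks may be arbitrarily skewed.
\end{exmp}

The remainder in \eqref{eq:main} and the growth condition cannot be dropped.

\begin{exmp}\label{ex:exp}
Suppose that $\E e^{\lambda W}<\infty$ for some $\lambda\neq0$. Consider mean forecasts with $V=0$, $U_A=1/\lambda$ and $U_B=-2/\lambda$, so that $A$ has the smaller MSE. For $\phi(x)=e^{\lambda x}$, the expected scores of $A$ and $B$ are $\E e^{\lambda W}$ and $(1-3e^{-2})\E e^{\lambda W}$. This score prefers $B$ however large $\sigma$ is.
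\end{exmp}

\section{Forecast Dominance for Integrated Series}\label{sec:int}

We now let $W_t=\eta_1+\dots+\eta_t$. Expected scores then vary with the date, and we evaluate a forecasting method by their discounted sum. Example \ref{ex:exp} shows that a smaller MSE need not yield dominance at any single date. For the discounted sum, it does.

\begin{thm}\label{thm:disc}
Let $Y_t=W_t+V_t$ and $X_{tj}=W_t+U_{tj}$ satisfy Assumptions \ref{ass:1} and \ref{ass:2} for all $t\ge1$, with the same $K$ and $\rho$. Suppose that $A$ has margin $\Delta>0$ over $B$ at all sufficiently large dates. Then there is $\delta_0<1$ such that
\begin{equation}\label{eq:disc}
\sum_{t\ge1}\delta^t\,\big\{\E S_\phi(X_{tB},Y_t)-\E S_\phi(X_{tA},Y_t)\big\}\in(0,\infty]
\end{equation}
for every $\delta\in[\delta_0,1)$ and every non-affine convex $\phi$ with $\sum_t\delta^t\E|\phi(Y_t)|<\infty$.
\end{thm}

There is no remainder term, and a single $\delta_0$ serves all scoring functions. The integrability condition is the discounted version of the one in Definition \ref{def:dom}. It holds for every $\phi$ of subexponential growth. For $d=1$, the mixture representation extends the weak ordering of the two discounted sums to all convex $\phi$, although both sums may then be infinite.

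If the forecast errors are stationary, the condition is also necessary up to ties, because the scores $S^H$ are among those considered. For mean vectors of any dimension, we obtain
\[
\Sigma_B-\Sigma_A\text{ positive definite}\ \Longrightarrow\ \eqref{eq:disc}\ \Longrightarrow\ \Sigma_B-\Sigma_A\text{ positive semi-definite}.
\]
In particular, any two scalar forecasts in Example \ref{ex:arima} with different MSEs are ordered by dominance for sufficiently patient users. The same holds for quantile forecasts with different expected pinball losses.

\begin{exmp}
The theorem fails for lattice shocks and for shocks with drift. Consider mean forecasts with $V_t=0$. If $\eta_t$ is uniform on $\{-1,0,1\}$, take $U_{tA}=1/4$, $U_{tB}=-1/2$ and $\theta=1/8$. If $\eta_t$ is uniform on $[3,4]$, take $U_{tA}=-1$, $U_{tB}=2$ and $\theta=5/2$. In both cases $A$ has the smaller MSE. However, $S_\theta(X_{tB},Y_t)$ is always zero, while $\E S_\theta(X_{1A},Y_1)>0$.
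\end{exmp}

For an integrated series, sample averages need not be close to expectations. The next result shows that the reduction to MSE is nevertheless visible along a single path. It is an application of Hopf's ratio ergodic theorem; see \cite{ParkPhillips1999} for related limit theory in econometrics.

\begin{prop}\label{prop:path}
Let $d=1$, and let $\eta_0$ be integrable, centered and non-lattice. Let $(U_{tA},U_{tB},V_t)$ be a fixed measurable function of $(\omega_t,\omega_{t-1},\dots)$, with $L_A<\infty$ and $0<L_B<\infty$. Then, for Lebesgue almost every $\theta$,
\[
\frac{\sum_{t=1}^nS_\theta(X_{tA},Y_t)}{\sum_{t=1}^nS_\theta(X_{tB},Y_t)}\longrightarrow\frac{L_A}{L_B}\qquad\text{almost surely.}
\]
\end{prop}

\section{Forecast Dominance under Heavy Tails}\label{sec:tails}

We return to Definition \ref{def:dom}, which involves no discounting. The obstruction in Example \ref{ex:exp} requires an exponential moment of the level. This suggests that heavier tails make rankings more robust.

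In this section we drop Assumptions \ref{ass:1} and \ref{ass:2}. Instead, we assume that $W$ in \eqref{eq:model} is independent of $(U_A,U_B,V)$, whose joint law is fixed and has finite second moments. The weights are summable and lie in $[0,1]$. The shock $\eta_0$ is integrable and has a positive, continuously differentiable density $f$. We say that $W$ has \emph{depth} $n$ if at least $n$ of its weights lie in $[1-1/n,1]$.

\begin{exmp}\label{ex:ar}
Let $Y_t=aY_{t-1}+\eta_t$ be stationary, with $0<a<1$. Let $X_{tj}=aY_{t-1}+U_{tj}$, where $(\eta_t,U_{tA},U_{tB})$ is i.i.d.\ over time. Each forecaster adjusts the autoregressive forecast by using private information about the next shock, and may do so incorrectly. Here $V=\eta_t$, and $W=aY_{t-1}$ has depth $n$ once $a^n\ge1-1/n$.
\end{exmp}

\begin{thm}\label{thm:heavy}
In the setting of this section, suppose that $\nabla\log f(x)\to0$ as $|x|\to\infty$, and that $\E e^{s(|U_A|+|U_B|)}<\infty$ for some $s>0$. If $A$ has a positive margin over $B$, then there is $n$ such that $A$ dominates $B$ whenever $W$ has depth $n$.
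\end{thm}

The condition on $f$ holds for Student $t$ distributions in any dimension. In Example \ref{ex:ar} with such shocks and light-tailed adjustments, a strictly smaller MSE matrix therefore implies dominance for all $a$ close to one.

In the scalar case we can also describe what happens for exponential tails. Let $\phi_\lambda(x)=e^{\lambda x}/\lambda^2$ for $\lambda\ne0$, and $\phi_0(x)=x^2/2$. For the mean, these functions generate the exponential Bregman family of \cite{Patton2020}. Define
\[
\Gamma(\lambda)=\E\big\{S_{\phi_\lambda}(U_B,V)-S_{\phi_\lambda}(U_A,V)\big\},
\]
so that $\Gamma(0)=(L_B-L_A)/2$.

\begin{thm}\label{thm:linex}
In the setting of this section, let $d=1$ and let $U_A$ and $U_B$ be bounded. Suppose that the limits $\lambda_\pm=-\lim_{x\to\pm\infty}f'(x)/f(x)$ exist and are finite, so that $\lambda_-\le0\le\lambda_+$.
\begin{itemize}
\item[(a)] If $\Gamma>0$ on $[\lambda_-,\lambda_+]$, then there is $n$ such that $A$ dominates $B$ whenever $W$ has depth $n$.
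\item[(b)] If $A$ dominates $B$ for some choice of weights, then $\Gamma\ge0$ on $[\lambda_-,\lambda_+]$.
\end{itemize}
\end{thm}

Up to ties, the two tail rates thus determine which scores have to be checked. For standard logistic shocks the interval is $[-1,1]$, and for Student $t$ shocks it is $\{0\}$. Together with Example \ref{ex:exp}, the theorem shows that, within this class of densities, MSE decides for all pairs of mean forecasts with bounded deviations and different MSEs if and only if $\lambda_-=\lambda_+=0$.

\section{Discussion}\label{sec:disc}

Non-nested information, misspecification and estimation error can each make a forecast ranking depend on the scoring function. In the models studied here, persistence works against this dependence, and in Theorems \ref{thm:disc} and \ref{thm:heavy} it removes the dependence entirely. This supports the view of \cite{KZ2021} that dominance is attainable among imperfect forecasts, and it supplies conditions of the kind they ask for in the case of quantiles and expectiles. It also suggests caution in empirical work. For a persistent series, ordered Murphy curves may reveal little beyond the MSE ranking. Users whose decisions depend on changes should evaluate forecasts of changes.

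Our results have several limitations. The constants $\sigma_0$ and $\delta_0$ come from a compactness argument, so we do not say how much persistence is enough in a given application. The level shocks are i.i.d., which excludes persistent volatility in the trend. They must also move every linear combination of the predictand, since a score that depends only on a cointegrating combination does not see the level at all. Finally, we have not treated full distributional forecasts.

\appendix
\section*{Appendix}

\section{Result for Averages of Convex Functions}

Fix $\gamma\in(0,1]$, and let $\kappa(x)=(\gamma/2)^de^{-\gamma|x|}$. This is a symmetric probability density with covariance matrix $2\gamma^{-2}I$. For convex $\phi$, define
\[
\phi_w(x)=\phi(w+x)-\phi(w)-\phi'(w)\cdot x,\qquad
q_\phi(w)=\int\{\phi(w+x)-\phi(w)\}\kappa(x)\diff x .
\]
Then $\phi_w\ge0$ and $q_\phi(w)=\int\phi_w\kappa$. Thus $q=q_\phi$ measures the curvature of $\phi$ around $w$, and it vanishes only if $\phi$ is affine. With $\mathbf e_1,\dots,\mathbf e_d$ the unit vectors, we also put
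\[
G_r(x)=\frac1r\sum_{i=1}^d\{\phi(x+2r\mathbf e_i)+\phi(x-2r\mathbf e_i)-2\phi(x)\}.
\]
The letter $C$ denotes constants that do not depend on $\phi$ or on the weights.

\begin{lem}\label{lem:env}
For all $w,x\in\R^d$ and $z=(u,v)\in\R^{2d}$,
\begin{gather}
\phi_w(x)+q(w+x)\le e^{\gamma|x|}q(w),\qquad |\phi'(w+x)-\phi'(w)|_\infty\le e^{\gamma(|x|+1)}q(w),\label{eq:harnack}\\
S_\phi(w+u,w+v)\le Cq(w)e^{2\gamma|z|}.\label{eq:env}
\end{gather}
If $\tilde z=(\tilde u,\tilde v)$ satisfies $|\tilde z-z|\le r\le1$, then
\begin{multline}\label{eq:osc}
|S_\phi(w+\tilde u,w+\tilde v)-S_\phi(w+u,w+v)|\\ \le Crq(w)e^{\gamma|z|}+(1+|z|)\{G_r(w+u)+G_r(w+v)\}.
\end{multline}
\end{lem}

\begin{proof}
We have $\phi_w(x)+q(w+x)=\int\phi_w(y)\kappa(y-x)\diff y$ and $\kappa(y-x)\le e^{\gamma|x|}\kappa(y)$. The subgradient inequality gives $\pm\{\phi'(w+x)-\phi'(w)\}\cdot\mathbf e_i\le\phi_w(x\pm\mathbf e_i)$. This proves \eqref{eq:harnack}. Since $S_\phi(w+u,w+v)=S_{\phi_w}(u,v)$, we obtain \eqref{eq:env}.

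The subgradient inequality with step $r$ shows that, for $|\tilde x-x|\le r$,
\[
|\phi'(\tilde x)-\phi'(x)|_\infty\le r^{-1}\max_{|y|\le2r}\phi_x(y)\le G_r(x),
\]
because the maximum is attained at a vertex $\pm2r\mathbf e_i$. For the mean, apply this bound and \eqref{eq:harnack} to the three terms of $\phi_w(v)-\phi_w(u)-\phi_w'(u)\cdot(v-u)$ to get \eqref{eq:osc}. The quantile score is a $1$-Lipschitz function of $\phi'(x)-\phi'(y)$, so \eqref{eq:osc} holds for it as well. For expectiles, the bound for the mean applies if the weight in \eqref{eq:expectile} is the same at $z$ and $\tilde z$. Otherwise $|u-v|\le r$ and $|\tilde u-\tilde v|\le r$, and both scores are at most $Crq(w)e^{\gamma|z|}$.
\end{proof}

For a random vector $W$ with $\E q(W)<\infty$, define the convex function $\phi^W(x)=\E\phi_W(x)$, with subgradient $\E\{\phi'(W+x)-\phi'(W)\}$. It is non-negative and vanishes at zero. By linearity,
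\begin{equation}\label{eq:avg}
S_{\phi^W}(x,y)=\E S_\phi(W+x,W+y),\qquad q_{\phi^W}(x)=\E q_\phi(W+x),
\end{equation}
and the analogous identity holds for $G_r$.

\begin{lem}\label{lem:liouville}
Let $\psi_n\ge0$ be convex with $\psi_n(0)=0$, and suppose that $q_{\psi_n}(x)\to1$ for every $x$. Then, along a subsequence, $\psi_n(x)\to x^\top Hx$ and $\psi_n'(x)\to2Hx$ locally uniformly, where $H$ is positive semi-definite and $\tr H=\gamma^2/2$.
\end{lem}

\begin{proof}
By \eqref{eq:harnack}, the $\psi_n$ and their subgradients are locally uniformly bounded. Hence a subsequence converges locally uniformly to a convex function $\psi$. Write $D_y\psi(x)=\psi(x+y)+\psi(x-y)-2\psi(x)$. By \eqref{eq:harnack}, $D_y\psi_n(x)\le2e^{\gamma|y|}q_{\psi_n}(x)$. Therefore $0\le D_y\psi\le2e^{\gamma|y|}$, and so $\psi(\pm s\mathbf e_i)=O(s^2)$ as $s\to\infty$.

If $|x|_\infty\ge s$, then $\kappa(x-w)=e^{\gamma s}\kappa(x)$ for one of the $2d$ points $w=\pm s\mathbf e_i$. Summing over these points gives
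\[
\limsup_n\int_{|x|_\infty\ge s}\psi_n\kappa\le e^{-\gamma s}\lim_n\sum_w\{q_{\psi_n}(w)+\psi_n(w)\}=O(s^2e^{-\gamma s}).
\]
We may thus pass to the limit in the integral defining $q_{\psi_n}(x)$, and obtain $\kappa*\psi=\psi+1$. It follows that $\kappa*D_y\psi=D_y\psi$. By the theorem of \cite{ChoquetDeny1960}, a bounded continuous function that is invariant under convolution with a positive probability density is constant. So each $D_y\psi$ is constant.

Consequently every mollification of $\psi$ has a constant Hessian, and $\psi$ is a polynomial of degree at most two. As $\psi\ge0=\psi(0)$, we get $\psi(x)=x^\top Hx$, and $1=q_\psi=2\gamma^{-2}\tr H$. Finally, each coordinate of $\psi_n'$ lies between the backward and forward difference quotients of $\psi_n$ with step $r$. Letting $n\to\infty$ and then $r\to0$ proves convergence of the subgradients.
\end{proof}

Whenever Assumptions \ref{ass:1} and \ref{ass:2} are in force, we fix $\gamma$ so small that
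\begin{equation}\label{eq:gamma}
32\gamma K\le1-\sqrt\rho,\qquad \sqrt\rho\,K^{2\gamma K}<1.
\end{equation}
Since $\eta_0$ is centered and $e^{\lambda|x|}\le\sum_{s\in\{\pm1\}^d}e^{\lambda s\cdot x}$, we have
\begin{equation}\label{eq:subg}
\E e^{\lambda|W|}\le2^de^{C\lambda^2\sigma^2}\quad\text{for }0\le\lambda\le\tfrac1{2K},\qquad \E|W|\le C\sigma.
\end{equation}
Put $Z^*=\sum_k|\zeta_k|+|R|$ and $p_k=(1-\sqrt\rho)\rho^{(k-1)/2}$, so that $\sum_kp_k=1$. Convexity, Assumption \ref{ass:2} and \eqref{eq:gamma} give
\begin{equation}\label{eq:jensen}
e^{16\gamma\sum_k|\zeta_k|}\le\sum_kp_ke^{16\gamma|\zeta_k|/p_k},\qquad \E e^{32\gamma|\zeta_k|/p_k}\le K.
\end{equation}
Taking $\lambda=16\gamma/\sigma^2$ in Assumption \ref{ass:2} bounds $\E e^{16\gamma|R|}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:zstar}
\E e^{8\gamma Z^*}\le C.
\end{equation}

\begin{prop}\label{prop:key}
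Let Assumption \ref{ass:1} hold. For every $\varepsilon>0$ there are $b>0$ and $\sigma_0$ with the following property. If $\sigma\ge\sigma_0$, $0<\E q(W)<\infty$ and
\begin{equation}\label{eq:second}
\E\{q(W)^2\}\le e^{b\sigma^2}\{\E q(W)\}^2,
\end{equation}
then there is a positive semi-definite $H$ with $\tr H=\gamma^2\E q(W)/2$ such that
\[
|\E S_\phi(X,Y)-\E S^H(X,Y)|\le\varepsilon\tr H
\]
for all pairs $(X,Y)$ that satisfy Assumption \ref{ass:2}.
\end{prop}

\begin{proof}
If the claim fails, there is a sequence of counterexamples, consisting of weights and functions $\phi$, along which $\sigma\to\infty$ and, after rescaling $\phi$,
\begin{equation}\label{eq:seq}
\E q(W)=1,\qquad \log\E\{q(W)^2\}=o(\sigma^2).
\end{equation}
We suppress the index of this sequence. It suffices to find a subsequence and a matrix $H$ of trace $\gamma^2/2$ such that $\E S_\phi(X,Y)-\E S^H(X,Y)\to0$, uniformly over the admissible pairs. For $m\ge0$, write $W=N_m+W_{(m)}$, where $N_m$ is the sum of the first $m$ terms in \eqref{eq:model}.

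\medskip\noindent\emph{Step 1: The averaged curvature becomes constant.}
Fix $m$, and let $h(x)=\E q(W_{(m)}+x)$. By \eqref{eq:harnack}, $\log h$ is $\gamma$-Lipschitz. As $\E h(N_m)=1$, the value $h(0)$ stays bounded away from zero and infinity. By independence,
\[
\E\{q(W_{(m)}+x)^2\}\le e^{2\gamma|x|}\,\E\{q(W)^2\}\big/\E e^{-2\gamma|N_m|}.
\]
Hence, for each fixed $x$, the probability density $M_x=q(W_{(m)}+x)/h(x)$ has relative entropy $\E(M_x\log M_x)\le\log\E M_x^2=o(\sigma^2)$.

Choose $J\ge(\sigma^2-m-1)/2$ disjoint finite blocks of indices $k>m$, each with $1\le\sum c_k^2<2$. Let $\xi_1,\dots,\xi_J$ be the corresponding parts of the sum $W$, and put $g_i(x)=\E q(W_{(m)}-\xi_i+x)$. After reweighting by $M_x$, the law of $\xi_i$ has density $g_i(x+\cdot)/h(x)$ with respect to its original law. The $\xi_i$ are independent under $\prob$, so the relative entropies of these $J$ marginal laws sum to at most $\E(M_x\log M_x)$. Pinsker's inequality yields
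\[
\frac1J\sum_{i=1}^J\E\Big|\frac{g_i(x+\xi_i)}{h(x)}-1\Big|\le\Big(\frac{2\,\E(M_x\log M_x)}{J}\Big)^{1/2}\longrightarrow0.
\]
Each expectation on the left is at most $2$. By dominated convergence, we can choose one block $i$ for each member of the sequence such that
\begin{equation}\label{eq:block}
\int\E\Big|\frac{g_i(x+\xi_i)}{h(x)}-1\Big|\,\kappa(x)\diff x\longrightarrow0.
\end{equation}

The function $\log g_i$ is also $\gamma$-Lipschitz. Since $\E g_i(\xi_i)=h(0)$, the bound \eqref{eq:subg} for $\xi_i$ shows that $\log g_i(0)$ stays bounded. Along a subsequence, $g_i\to\bar g$ and $h\to\bar h$ locally uniformly, and $\xi_i\to\xi$ in law. By \eqref{eq:block}, $\bar g(x+y)=\bar h(x)$ for all $x$ and all $y$ in the support of $\xi$. Hence the difference of any two support points is a period of $\bar h$.

For $s\ne0$, the function $c\mapsto(1-|\E e^{\mathrm ics\cdot\eta_0}|^2)/c^2$ is positive and continuous for $0<|c|\le1$, and tends to the positive variance of $s\cdot\eta_0$ at zero. It is therefore bounded below by some $a(s)>0$. Multiplying over a block and passing to the limit gives $|\E e^{\mathrm is\cdot\xi}|^2\le e^{-a(s)}<1$. Every proper closed subgroup of $\R^d$ is contained in $\{y:s\cdot y\in2\pi\mathbb Z\}$ for some $s\neq0$. So the group of periods of $\bar h$ is $\R^d$, and $\bar h$ is constant. By $\E h(N_m)=1$ and uniform integrability, $\bar h=1$.

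Put $\psi_m=\phi^{W_{(m)}}$, so that $q_{\psi_m}=h$. By Lemma \ref{lem:liouville} and a diagonal argument, we may assume that $\psi_m(x)\to x^\top H_mx$ locally uniformly for every $m$, together with the subgradients. Here $\tr H_m=\gamma^2/2$. We have $\psi_0=(\psi_m)^{N_m}$. Thus \eqref{eq:harnack} and uniform integrability give $\psi_0(x)\to x^\top H_mx$, so that all $H_m$ equal a single matrix $H$.

\medskip\noindent\emph{Step 2: Moments after reweighting.}
Let $\Q$ be the probability measure with density $q(W)$. Let $F\ge0$ be a function of the $k$ most recent shocks. By \eqref{eq:harnack} and independence,
\[
\E_\Q F\le\E(Fe^{\gamma|N_k|})\,\E q(W_{(k)}),\qquad 1\ge e^{-\gamma k\E|\eta_0|}\,\E q(W_{(k)}).
\]
Since $\E e^{\lambda|\eta_0|}\le K^{\lambda K}$ for $0\le\lambda\le1/K$, it follows that
\[
\E_\Q F\le K^{2\gamma Kk}(\E F^2)^{1/2}.
\]
Together with \eqref{eq:gamma} and \eqref{eq:jensen}, this gives $\E_\Q e^{16\gamma\sum_k|\zeta_k|}\le C$ and $\E_\Q|\zeta_k|\le C\rho^{k/2}$.

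Now fix $s>0$ and $\lambda\in(0,1/K]$. For large $\sigma$, the inequalities of Jensen and Cauchy--Schwarz give
\[
\E_\Q e^{s|R|}\le\big(\E_\Q e^{\lambda\sigma^2|R|/2}\big)^{2s/(\lambda\sigma^2)}
\le\big(Ke^{K\lambda^2\sigma^2}\,\E\{q(W)^2\}\big)^{s/(\lambda\sigma^2)}.
\]
By \eqref{eq:seq}, the right side tends to $e^{sK\lambda}$. As $\lambda$ is arbitrary, $\E_\Q e^{s|R|}\to1$. The same argument shows that $\E e^{s|R|}\to1$. Write $Z=(U,V)$ and $Z_m=(U_m,V_m)=\sum_{k\le m}\zeta_k$. We have shown that
\begin{equation}\label{eq:qmom}
\limsup\E_\Q e^{8\gamma Z^*}\le C,\qquad\limsup\E_\Q|Z-Z_m|\le C\rho^{m/2}.
\end{equation}

\medskip\noindent\emph{Step 3: Convergence of expected scores.}
The vector $W_{(m)}$ is independent of $(N_m,Z_m)$. By \eqref{eq:avg},
\[
\E S_\phi(W+U_m,W+V_m)=\E S_{\psi_m}(N_m+U_m,N_m+V_m)=\E S^H(U_m,V_m)+o(1).
\]
The second equality uses Step 1 and the translation invariance of $S^H$. It also uses uniform integrability, which holds for fixed $m$ by \eqref{eq:env}, \eqref{eq:zstar} and $\E e^{16\gamma|N_m|}\le K^m$. For the function $x^\top Hx$, we have $G_r=8r\tr H$. So the same reasoning gives, for fixed $r\in(0,1]$,
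\[
\limsup\E\big[(1+|Z_m|)\{G_r(W+U_m)+G_r(W+V_m)\}\big]\le Cr,
\]
with $C$ independent of $m$ and $r$.

To replace $Z_m$ by $Z$, we use \eqref{eq:osc} on the event $|Z-Z_m|\le r$. On its complement we use \eqref{eq:env}, which contributes at most $C(\E_\Q e^{4\gamma Z^*})^{1/2}\,\Q(|Z-Z_m|>r)^{1/2}$. By \eqref{eq:qmom} and Markov's inequality,
\[
\limsup|\E S_\phi(X,Y)-\E S^H(U_m,V_m)|\le Cr+C(\rho^{m/2}/r)^{1/2}.
\]
Finally, $|S^H(U,V)-S^H(U_m,V_m)|\le C(1+Z^*)|Z-Z_m|$. The expectation of the right side has upper limit at most $C\rho^m$. All these bounds are uniform over the admissible pairs. Letting $m\to\infty$ and then $r\to0$ completes the proof.
\end{proof}

\section{Proofs and Technical Details}

\begin{proof}[Proof of Theorem \ref{thm:quad}]
If $\phi$ is affine, take $H=0$. Otherwise let $b$ be as in Proposition \ref{prop:key}, and let $c\le\gamma/2$. The definition of $q$ and \eqref{eq:subg} give
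\begin{equation}\label{eq:qgrowth}
q(w)\le C\|\phi\|_ce^{c|w|},\qquad \big(\E\{q(W)^2\}\big)^{1/2}\le C\|\phi\|_ce^{Cc^2\sigma^2},
\end{equation}
with $C$ independent of $c$. If \eqref{eq:second} holds, Proposition \ref{prop:key} yields \eqref{eq:main}.

If \eqref{eq:second} fails, let $H$ be the multiple of the identity with trace $\gamma^2\E q(W)/2$. By \eqref{eq:env}, H\"older's inequality and \eqref{eq:zstar},
\begin{align*}
\E S_\phi(X,Y)&\le C\{\E q(W)\}^{1/2}\big(\E\{q(W)^2\}\big)^{1/4}\big(\E e^{8\gamma Z^*}\big)^{1/4}\\
&\le Ce^{-b\sigma^2/4}\big(\E\{q(W)^2\}\big)^{1/2}.
\end{align*}
Since $\E S^H(X,Y)\le C\E q(W)$, the last bound also holds for $S^H$. By \eqref{eq:qgrowth}, both expected scores are at most $e^{-c\sigma^2}\|\phi\|_c$ if $c$ is small and $\sigma$ is large. This proves \eqref{eq:main}. In both cases, \eqref{eq:harnack} and Jensen's inequality give
\begin{equation}\label{eq:trace}
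\tr H=\tfrac12\gamma^2\,\E q(W)\ge\tfrac12\gamma^2q(0)e^{-\gamma\E|W|}\ge\tfrac12\gamma^2q(0)e^{-C\sigma},
\end{equation}
which is the remaining claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:quad}]
If $A$ has margin $\Delta$, then \eqref{eq:main} with $\varepsilon=\Delta/4$ gives
\begin{equation}\label{eq:gap}
\E S_\phi(X_B,Y)-\E S_\phi(X_A,Y)\ge\tfrac12\Delta\tr H-2e^{-c\sigma^2}\|\phi\|_c.
\end{equation}
Part (a) follows from \eqref{eq:trace}. For $d=1$ we have $H=\gamma^2\E q(W)/2$ and $\E S^H(X_j,Y)=HL_j$. Dividing \eqref{eq:main} by $H$ shows that $\E S_\phi(X_j,Y)/H-L_j\to0$. The $L_j$ are bounded by \eqref{eq:zstar}, so (b) follows.

For (c), generate $S_\theta$ by $(x-\theta)_+$ if $\theta\ge0$, and by $(\theta-x)_+$ otherwise. Then $\|\phi\|_c\le1/c$ and $q(0)=e^{-\gamma|\theta|}/(2\gamma)$. Since $\gamma<1/2$, the right side of \eqref{eq:gap} is positive for all $|\theta|\le c\sigma^2$ when $\sigma$ is large. It is at least $-2e^{-c\sigma^2}/c$ for all $\theta$. Halving $c$ gives the statement.
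\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disc}]
Let $c\le\gamma/2$ be as in \eqref{eq:gap}. Subtracting an affine function, we may assume that $\phi\ge0=\phi(0)$. This affects neither the scores nor the integrability condition.

Fix $\Lambda\ge2$, to be chosen below. By the Berry--Esseen theorem, there is $k$ such that $\prob(u\cdot W_k\ge2\Lambda/c)\ge1/3$ for all Euclidean unit vectors $u$. Put $\delta_0=2^{-1/k}$. For $x\ne0$, let $j=\lceil c|x|/2\rceil$. Independence of the increments and $\sqrt6<e$ give, for $\delta\ge\delta_0$,
\begin{equation}\label{eq:reach}
\prob(u\cdot W_{jk}\ge\Lambda|x|)\ge3^{-j},\qquad \delta^{jk}3^{-j}\ge6^{-j}\ge\tfrac16e^{-c|x|}.
\end{equation}
We also use the following consequence of convexity. If $\phi(x)>0$ and $u$ is the direction of $\phi'(x)$, then $\phi(y)\ge\phi(x)$ whenever $u\cdot y\ge|x|$.

We first show that $\|\phi\|_c<\infty$. By \eqref{eq:zstar} and \eqref{eq:reach}, for large $|x|$,
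\[
\prob(u\cdot Y_{jk}\ge|x|)\ge3^{-j}-\prob(|V_{jk}|>|x|)\ge3^{-j}-Ce^{-\gamma|x|}\ge3^{-j}/2.
\]
Hence $\phi(x)e^{-c|x|}\le12\,\delta^{jk}\E\phi(Y_{jk})$, which is bounded by assumption.

Let $\Delta_t$ denote the difference in braces in \eqref{eq:disc}. It is finite by \eqref{eq:env}, \eqref{eq:zstar} and \eqref{eq:qgrowth}. For $t$ beyond some $t_0$ that does not depend on $\phi$, we apply \eqref{eq:gap} with $\sigma^2=t$. For the earlier dates, the same three bounds give $|\Delta_t|+\E q(W_t)\le C\|\phi\|_c$. Thus the negative parts of the $\Delta_t$ are summable, and
\begin{equation}\label{eq:sum}
\sum_{t\ge1}\delta^t\Delta_t\ge\frac{\Delta\gamma^2}{4}\sum_{t\ge0}\delta^t\,\E q(W_t)-C_1\|\phi\|_c,
\end{equation}
where $W_0=0$, and $C_1$ does not depend on $\phi$, $\delta$ or $\Lambda$.

It remains to bound the sum on the right from below. Since $\eta_{t+1}$ is centered and independent of $W_t$, \eqref{eq:harnack} gives
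\[
\E\phi(W_{t+1})-\E\phi(W_t)=\E\phi_{W_t}(\eta_{t+1})\le K\,\E q(W_t).
\]
Now take any $x$ with $\phi(x)>0$. We have $\phi(\Lambda x)\ge\Lambda\phi(x)$. Applying the half-space bound at $\Lambda x$ together with \eqref{eq:reach}, we get
\[
K\sum_{t\ge0}\delta^t\,\E q(W_t)\ge\delta^{jk}\,\E\phi(W_{jk})\ge\tfrac16\Lambda\,\phi(x)e^{-c|x|}.
\]
Taking the supremum over $x$ shows that the right side of \eqref{eq:sum} is at least $\{\Delta\gamma^2\Lambda/(24K)-C_1\}\|\phi\|_c$. This is positive for a choice of $\Lambda$ that does not depend on $\phi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:path}]
Let $\omega$ denote the whole sequence of shocks, and let $\vartheta$ be the left shift. The map $T(\omega,w)=(\vartheta\omega,w+\eta_1)$ preserves the product $\mu$ of $\prob$ and Lebesgue measure. It is conservative, because $\eta_1$ is integrable and centered and the shift is ergodic \citep{Atkinson1976}.

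Put $g(\omega,w)=e^{-|w|}/2$, and let $f\in L^1(\mu)$. By conservativity, $\sum_tg\circ T^t=\infty$ almost everywhere. Hopf's theorem \citep[Section 2.2]{Aaronson1997} states that $\sum_{t\le n}f\circ T^t/\sum_{t\le n}g\circ T^t$ converges almost everywhere. The limit $F$ is the conditional expectation of $f/g$ given the invariant sets, under the probability measure $g\mu$.

Suppose first that $f$ depends on $w$ and finitely many shocks. Changing the shocks up to date $0$, or permuting finitely many later ones, then alters only finitely many terms of either sum. By the Hewitt--Savage law, $F$ is a function of $w$ alone. Invariance gives $F(w+\eta_1)=F(w)$ almost everywhere. The almost-everywhere periods of $F$ form a closed subgroup of $\R$. This subgroup contains the support of $\eta_1$, so it equals $\R$. Hence $F=\int f\diff\mu$. Such functions $f$ are dense in $L^1(\mu)$, and so the identity holds for all $f$.

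Now take $f_j(\omega,w)=S_0(w+U_{0j},w+V_0)$. Since $\int S_\theta\diff\theta=S^1/2$, we have $\int f_j\diff\mu=L_j/2$. Moreover, $f_j\circ T^t(\omega,-\theta)=S_\theta(X_{tj},Y_t)$. The claim follows from Fubini's theorem.
\end{proof}

The remaining proofs use the setting of Section \ref{sec:tails}. The next lemma spreads a shift of $W$ over many shocks, a device familiar from Mermin--Wagner arguments in statistical mechanics. We let the share of each shock depend on its value. As a result, only the tails of $f$ will matter.

\begin{lem}\label{lem:shift}
Suppose that $\nabla\log f$ is bounded and uniformly continuous. Let $\chi>0$ be continuously differentiable, with $\log\chi$ and $\nabla\log\chi$ bounded, and let $b<\infty$. There are numbers $\varepsilon_n\to0$ such that the following holds for large $n$. If $W$ has depth $n$, then there are a random vector $\Theta$ in the convex hull of the range of $-\nabla\log(f\chi)$ and random variables $J_x>0$, continuous in $x$, such that
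\[
\E F(W+x)=\E\{F(W)J_x\},\qquad|\log J_x-x\cdot\Theta|\le\varepsilon_n
\]
for all $|x|\le b$ and all Borel functions $F\ge0$.
\end{lem}

\begin{proof}
Relabel so that $c_1,\dots,c_n\in[1-1/n,1]$. Denote the corresponding shocks by $z=(z_1,\dots,z_n)$, and condition on the other shocks. Define
\[
\pi_k(z)=\frac{\chi(z_k)}{\sum_{i\le n}\chi(z_i)},\qquad T_x(z)_k=z_k-\frac{\pi_k(z)}{c_k}\,x .
\]
Then $\sum_kc_kT_x(z)_k=\sum_kc_kz_k-x$. Uniformly in $z$, we have $\pi_k=O(1/n)$, and
\[
\nabla_i\pi_k=\pi_k(\ind_{(i=k)}-\pi_i)\nabla\log\chi(z_i).
\]
So the Jacobian matrix of $T_x$ is $I-E$, where the squared Frobenius norm of $E$ is $O(1/n)$. For large $n$, the map $T_x$ differs from the identity by a contraction and is therefore a diffeomorphism. A change of variables gives the first claim, with
\[
J_x=\det(I-E)\prod_{k\le n}\frac{f(T_x(z)_k)}{f(z_k)}.
\]
We have $\log\det(I-E)=-\tr E+O(1/n)=-x\cdot\sum_k\pi_k\nabla\log\chi(z_k)+O(1/n)$. By uniform continuity, the logarithm of the product is $-x\cdot\sum_k\pi_k\nabla\log f(z_k)+o(1)$. These estimates are uniform in $z$ and $|x|\le b$. The second claim follows with $\Theta=-\sum_k\pi_k\nabla\log(f\chi)(z_k)$.
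\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:heavy}]
The density $f$ is bounded, since it is integrable and $\log f$ is Lipschitz. Given $\varepsilon>0$, let $s_0$ be a lower bound for $\log f$ on the compact set $\{|\nabla\log f|\ge\varepsilon\}$. Choose a continuously differentiable function $\beta$ with $0\le\beta'\le1$ that is the identity below $s_0-1$ and is constant above $s_0$. Then $\chi=e^{\beta(\log f)}/f$ satisfies the conditions of Lemma \ref{lem:shift}, and $|\nabla\log(f\chi)|\le\varepsilon$. Apply the lemma with $b=1$ and iterate it. As $\varepsilon$ is arbitrary, there are numbers $\varepsilon_n\to0$ such that
\begin{equation}\label{eq:flat}
\E F(W+x)\le e^{\varepsilon_n(|x|+1)}\,\E F(W)
\end{equation}
for all $x$, all $F\ge0$ and all $W$ of depth $n$, when $n$ is large.

Take $\gamma=\min(1,s/8)$. If the theorem fails, there is a sequence of levels $W$ with depth tending to infinity, and of non-affine functions $\phi$ with $\E|\phi(Y)|<\infty$, that violate the inequality in Definition \ref{def:dom}. By independence, $\E|\phi(W+v)|<\infty$ for some $v$. Hence \eqref{eq:flat} gives $\E q(W)<\infty$ once $\varepsilon_n<\gamma$. Rescale $\phi$ so that $\E q(W)=1$. Applying \eqref{eq:flat} in both directions shows that $\E q(W+x)\to1$ for every $x$. By Lemma \ref{lem:liouville}, a subsequence of the functions $\phi^W$ converges to $x^\top Hx$, together with the subgradients, where $\tr H>0$.

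Next, we have
\[
|S_\phi(w+u_B,w+v)-S_\phi(w+u_A,w+v)|\le Cq(w)(1+|v|)e^{4\gamma(|u_A|+|u_B|)}.
\]
For the mean, this follows from \eqref{eq:harnack} because $\phi_w(v)$ cancels. For quantiles, the left side is at most $|\phi'(w+u_A)-\phi'(w+u_B)|$. For expectiles, either the two weights agree and the bound for the mean applies, or $v$ lies between $u_A$ and $u_B$ and \eqref{eq:env} applies.

The variable $(1+|V|)e^{4\gamma(|U_A|+|U_B|)}$ is integrable by the Cauchy--Schwarz inequality. By \eqref{eq:avg} and dominated convergence,
\[
\E\{S_\phi(X_B,Y)-S_\phi(X_A,Y)\}\longrightarrow\E S^H(U_B,V)-\E S^H(U_A,V)>0,
\]
which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linex}]
Let $b$ be a bound for $|U_A|$ and $|U_B|$. Put $D(\theta)=\E\{S_\theta(U_B,V)-S_\theta(U_A,V)\}$. This function is bounded and vanishes outside $[-b,b]$. By the mixture representation, $\Gamma(\lambda)=\int e^{\lambda x}D(x)\diff x$, so $\Gamma$ is continuous. By independence, the difference between the Murphy curves of $X_B$ and $X_A$ is $D_W(\theta)=\E D(\theta-W)$. Since $W$ has a density, $D_W$ is continuous, and the choice of subgradient does not affect expected scores. Thus $A$ dominates $B$ if and only if $D_W\ge0$.

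(a) Choose $\varepsilon>0$ such that $\Gamma>0$ on $I=[\lambda_--2\varepsilon,\lambda_++2\varepsilon]$. Let $\ell=-f'/f$, and let $\tilde\ell$ be the truncation of $\ell$ to $[\lambda_--\varepsilon,\lambda_++\varepsilon]$. Then $\ell-\tilde\ell$ is continuous with compact support. Choose a continuous function $\beta$ with compact support, $|\beta|\le\varepsilon$ and $\int\beta=\int(\ell-\tilde\ell)$. Define
\[
\log\chi(x)=\int_{-\infty}^x(\ell-\tilde\ell-\beta).
\]
This function has compact support, and $-(\log f\chi)'=\tilde\ell+\beta$ takes values in $I$. Lemma \ref{lem:shift} therefore applies with $\Theta\in I$. It gives $\int D(x)J_x\diff x=\Gamma(\Theta)+O(\varepsilon_n)$, which is positive for large $n$. For every bounded integrable $F\ge0$, it follows that
\[
\int F(\theta)D_W(\theta)\diff\theta=\int D(x)\,\E F(W+x)\diff x=\E\Big\{F(W)\int D(x)J_x\diff x\Big\}\ge0.
\]
Hence $D_W\ge0$.

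(b) Let $\lambda=0$ or $\lambda_-<\lambda<\lambda_+$, so that $\E e^{\lambda\eta_0}<\infty$. By Jensen's inequality and Fatou's lemma, $\E e^{\lambda W}\le(\E e^{\lambda\eta_0})^{\sum_kc_k}<\infty$. By Fubini's theorem,
\[
\Gamma(\lambda)\,\E e^{\lambda W}=\int e^{\lambda\theta}D_W(\theta)\diff\theta\ge0.
\]
The claim extends to the endpoints by continuity of $\Gamma$.
\end{proof}

\end{document}
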